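# Implicit regularisation in stochastic gradient descent: from one initial point to all, at every order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosca and Deisenroth showed that $n$ steps of stochastic gradient descent with learning rate $h$ follow the gradient flow of a modified loss with error $\mathcal O(h^3)$. Their loss must be rebuilt for each initial point, and $nh$ must be small. We construct a single modified loss, for the given batches in the given order, whose Euclidean gradient flow has error $\mathcal O(h^{r+1})$ from every point of a compact set, for any prescribed $r$. We only require each critical point to be nondegenerate or to satisfy a strong growth condition. The known Lie bracket obstruction is overcome by small oscillations of the loss, which cost curvature $\mathcal O(h^{1-r})$. We prove that this cost is optimal at every order, already for least squares. Away from critical points, a second construction allows $nh$ of order one and reaches any accuracy at a fixed small learning rate. We also identify how the implicit regulariser depends on the order of the batches.

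## 1. Backward error analysis and the gradient obstruction

For a loss $U:\mathbb R^D\to\mathbb R$, let $\varphi^U_s$ be the flow of $\dot\theta=-\nabla U(\theta)$. A gradient descent step on $E$ differs from $\varphi^E_h$ by $\mathcal O(h^2)$. Backward error analysis (BEA) [7] reduces this error by correcting the vector field. Barrett and Dherin [2] observed that the first correction is a gradient, which gives the modified loss $E+\frac h4|\nabla E|^2$.

**Stochastic gradient descent (SGD).** Let $E_1,\dots,E_n$ be the losses of $n$ consecutive batches, with average $E$. Put $\tau=nh$. The $n$ updates define the map
$$\Phi=(\mathrm{id}-h\nabla E_n)\circ\cdots\circ(\mathrm{id}-h\nabla E_1).$$
The main theorem of Rosca and Deisenroth [12] states that $\Phi(\theta_0)=\varphi_\tau^{\tilde E_{\theta_0}}(\theta_0)+\mathcal O(h^3)$, where
$$\tilde E_{\theta_0}(\theta)=E(\theta)+\frac{nh}4|\nabla E(\theta)|^2-\frac hn\sum_{i<j}\nabla E_j(\theta)\cdot\nabla E_i(\theta_0).\tag{1}$$
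The initial point is frozen in (1) because the usual modified equation is $\dot\theta=-\nabla E+hG+\mathcal O(h^2)$, with
$$G=B-\nabla R_0,\qquad R_0=\frac1{4n}\sum_i|\nabla E_i|^2,\qquad B=\frac1{2n}\sum_{i<j}\big(\nabla^2E_j\nabla E_i-\nabla^2E_i\nabla E_j\big).\tag{2}$$
Here $R_0$ is the regulariser of Smith et al. [14]. The field $B$ is a sum of Lie brackets (Dherin [5]; see also [13]) and is generally not a gradient.

**Remark 1.** For one initial point, higher accuracy is easy to obtain. By the inverse function theorem, adding a linear function of slope $\mathcal O(h^2)$ to (1) removes the error altogether. The substantial question is whether one loss can describe SGD from all initial points.

We therefore fix a compact set $K$ and measure the error over $k$ passes through the batches by
$$e_k(\tilde E)=\sup_{\theta\in K}\ \max_{1\le j\le k}\big|\varphi^{\tilde E}_{j\tau}(\theta)-\Phi^j(\theta)\big|.$$
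Thus $e_1$ is the error studied in [12], made uniform over $K$.

**Remark 2.** If $B$ is not a gradient, (2) rules out $e_1=o(h^2)$ for a power series $E+hR_1+h^2R_2+\cdots$ with fixed smooth coefficients. It does not rule out losses that oscillate on a scale shrinking with $h$.

Our use of oscillations draws on Nash's corrugations [11], on gradient flows with wiggly energies [1, 9], and on oscillatory controls with non-resonant frequencies [15]. To reach the optimal rates, we tune the oscillations so that each pass of SGD covers a whole number of their periods.

We write $\|\cdot\|_m$ for the $C^m$ norm on $\mathbb R^D$. Losses are smooth, and bounded together with each derivative. Only their values near the trajectories matter. A cutoff therefore covers all smooth losses for which the gradient flow from $K$ exists during the time considered.

## 2. One modified loss for multiple stochastic gradient descent steps

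**Theorem 1.** *Fix the batches, a compact set $K$, a time $T>0$ and an integer $r\ge2$. Suppose that each critical point of $E$ in $K$ either has an invertible Hessian, or has a neighbourhood on which*
$$\max_i|\nabla E_i|\le \mathrm{const}\cdot|\nabla E|.\tag{3}$$
*There are $C,h_0>0$ such that, whenever $h\le h_0$ and $h^r\le\delta\le h^{3/2}$, some smooth loss $\tilde E$ satisfies*
$$e_k(\tilde E)\le C\,kh\,\delta\qquad\text{for all }k\tau\le T,$$
$$\|\tilde E-E\|_0\le Ch,\qquad \|\tilde E-E\|_1\le C\sqrt h,\qquad \|\tilde E-E\|_2\le Ch/\delta .$$
*If $K$ lies in the basin of attraction of a nondegenerate minimum, one can also ensure $e_k(\tilde E)\le C\delta$ for all $k\ge1$.*

With $\delta=h^r$, the $n$ steps are matched with error $\mathcal O(h^{r+1})$ by a loss that is *independent of the initial parameters*. Its curvature is $\mathcal O(h^{1-r})$.

**Remark 3.** The hypothesis holds for every Morse loss and for every $K$ without critical points. The strong growth condition (3) holds near zero-loss minima of nonnegative batch losses whenever $E\le\mathrm{const}\cdot|\nabla E|^2$ there. It is automatic in the full-batch case, so gradient descent on *any* smooth loss follows a gradient flow to every order. For SGD the hypothesis cannot simply be dropped (Appendix A.3).

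The growth of the curvature is unavoidable, and its rate is sharp.

**Theorem 2.** *Let the $E_i$ be quadratic with Hessians $A_i$. Suppose that $H=\frac1n\sum_iA_i$ does not commute with $\Omega=\sum_{i<j}(A_jA_i-A_iA_j)$. Let $K$ have nonempty interior, and fix $T,C_0>0$. There are $c,h_0>0$ such that, for $h\le h_0$, every smooth $\tilde E$ with $|\tilde E-E|\le C_0h$ and $|\nabla^2\tilde E|\le M$ on $K$ satisfies*
$$e_k(\tilde E)\ge\frac{c\,kh^2}{1+M}\qquad\text{for all }1\le k\le T/\tau .$$
*For $n=2$, the hypothesis is equivalent to $A_1A_2\ne A_2A_1$.*

Taking $M$ of order $h/\delta$ shows that the two theorems match up to constants, for every $k$. In the worst case, *the $n$-step error times the curvature is of order $h^2$*. In particular, keeping the $\mathcal O(h^3)$ error of (1) while removing $\theta_0$ costs curvature of exact order $1/h$.

Rosca and Deisenroth remark that the initial parameters are needed to obtain a modified loss outside the full-batch case. Theorem 2 confirms this for losses of bounded curvature, and Theorem 1 shows how it is overcome otherwise. Smith et al. [14] avoid the initial parameters by averaging over batch orders, with $\mathcal O(h^3)$ error for the mean iterate. Cattaneo and Shigida [4] give modified equations of every order for mini-batch heavy-ball momentum. Their vector fields change at each step and are generally not gradients. Theorem 1 uses no averaging and gives one autonomous gradient flow.

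## 3. Implicit regularisation over long sequences of batches

We now let $n$ be as large as $T/h$, so that $\Phi$ may be a whole training run. Let $E$ be a fixed reference loss, such as the full-data loss. It need not be the exact average of the batches. Define
$$S_k=\sum_{i\le k}(\nabla E_i-\nabla E),\qquad \varepsilon=h+h\max_{k\le n}\|S_k\|_6+\frac1n\|S_n\|_6 .$$

**Theorem 3.** *Let $K$ be compact and contain no critical point of $E$, and fix $T,L>0$. There are $C,\varepsilon_0>0$, depending only on $E,K,T,L$, with the following property. If $nh\le T$, $\max_i\|\nabla E_i\|_6\le L$ and $\varepsilon\le\varepsilon_0$, then for every $\delta\in(0,\varepsilon]$ some smooth $\tilde E$ satisfies*
$$e_k(\tilde E)\le\delta\quad(k\tau\le T),\qquad\|\tilde E-E\|_1\le C\varepsilon,\qquad\|\tilde E-E\|_2\le C\varepsilon/\delta .$$

Suppose the run consists of complete epochs of $m$ batches each, reshuffled arbitrarily. Then $\varepsilon\le(1+2mL)h$, however many epochs there are. So the end point of the run is reproduced to any accuracy, from all of $K$, by a loss whose values and gradients are within $\mathcal O(h)$ of those of $E$. For fixed $n$, Theorem 2 with $k$ of order $1/h$ shows that the curvature bound is again optimal.

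Both [12] and [14] need $nh$ to be small. Beneventano [3] allows $nh|\nabla^2E|$ to be large, but works in expectation and keeps $nh|\nabla E|$ small.

Closeness of the gradients also determines the regulariser along trajectories.

**Proposition 4.** *Fix the batches and let $E$ be their average. Suppose $\|\tilde E-E\|_1=\mathcal O(h)$ and $e_k(\tilde E)=\mathcal O(h^2)$ uniformly for $k\tau\le T$, as Theorem 3 provides. Write $\tilde E=E+hR_0+hR_{\rm ord}$. Then, for $\theta\in K$ and $0\le s\le T$,*
$$R_{\rm ord}(\varphi^E_s\theta)-R_{\rm ord}(\theta)=\int_0^s(\nabla E\cdot B)(\varphi^E_u\theta)\,du+\mathcal O(h).$$

**Remark 4.** Up to a quantity conserved by gradient flow, the leading regulariser is that of [14] plus the accumulated alignment of the Lie brackets with the full gradient. This integral replaces the frozen alignment term in (1). It changes sign when the batch order is reversed, and has mean zero under shuffling.

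## 4. Conclusion

Under the hypothesis of Theorem 1, SGD with given batches has a modified loss of every order that does not depend on the initial parameters. Away from critical points, $nh$ need not be small. The price is curvature, whose worst-case order we have determined. Unlike (1), our losses are given by a construction rather than a short formula, and our constants depend on the dimension.

## Appendix A. Modified losses of every order

Put $K_T=\bigcup_{0\le s\le T}\varphi^E_s(K)$. This compact set contains the same critical points of $E$ as $K$. Constants below are independent of $h$ and $\delta$.

### A.1. Proof of Theorem 1 on a finite horizon

The hypothesis on critical points persists on some compact neighbourhood $N$ of $K_T$. Fix a smaller compact neighbourhood $N'\subset\operatorname{int}N$.

**Step 1: Choose a modified equation and a base loss.**

Standard BEA [7, Chapter IX] gives a field $F=-\nabla E+\sum_{m=1}^{r-1}h^mf_m$ whose flow $\psi_s$ satisfies
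$$\psi_\tau=\Phi+\mathcal O(h^{r+1})\tag{4}$$
uniformly. Each $f_m$ is a linear combination of elementary differentials of the fields $\nabla E_i$. Every elementary differential contains an undifferentiated factor $\nabla E_i$. Hence
$$|F+\nabla E|\le Ch\max_i|\nabla E_i|.\tag{5}$$

Let $Z$ be the set of points of $N$ that have no neighbourhood satisfying (3). It is closed and consists of nondegenerate critical points, so it is finite. Take small disjoint open balls around its points. In the ball around $z\in Z$, the implicit function theorem gives a zero $z_h=z+\mathcal O(h)$ of $F$, and $|F(x)|\ge c|x-z_h|$ there. Let $\eta_z$ be a cutoff supported in this ball and equal to $1$ near $z$. Set
$$\hat E(x)=E(x)-\sum_{z\in Z}\eta_z(x)\,\nabla E(z_h)\cdot(x-z_h),\qquad d_0=-(\nabla\hat E+F)/h .$$
The field $d_0$ is bounded in every $C^m$ norm and vanishes at each $z_h$. So $|d_0|\le C_1|F|$ in the balls. The same bound holds on the rest of $N$, by (3), (5) and compactness.

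Let $\kappa=2C_1+1$, $U=(1+\kappa h)\hat E$ and $d=\kappa F+(1+\kappa h)d_0$. In every $C^m$ norm, $U-E=\mathcal O(h)$ and $d=\mathcal O(1)$. For small $h$,
$$-\nabla U=F+hd,\qquad\text{and on }N:\quad |d|\le C|F|,\quad d\cdot F\ge|F|^2 .\tag{6}$$
We will cancel $hd$ by the mean drift of small waves.

**Step 2: Choose the phases.**

We use a Whitney cover [8, §1.4] of $A=\{x\in N':|F(x)|\ge\delta\}$. Fix a small $c_0>0$. Take a maximal family of points $x_\beta\in A$ for which the balls of radii $c_0\rho_\beta/4$ are disjoint, where $\rho_\beta=|F(x_\beta)|$. This family is finite. Let $\mathbb B_\beta$ be the ball of radius $3c_0\rho_\beta$ about $x_\beta$. Since $F$ is Lipschitz, for small $c_0$:

- $\mathbb B_\beta\subset N$, and $\rho_\beta/2\le|F|\le2\rho_\beta$ on $\mathbb B_\beta$;
- the balls $\frac13\mathbb B_\beta$ cover $A$, by maximality;
- each $\mathbb B_\beta$ meets a bounded number of the others, by comparing volumes.

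Say that a function has *weight* $p$ if, for each $l\ge0$, its derivatives of order $l$ are $\mathcal O(|F|^{p-l})$ on the balls concerned. Take functions $\gamma_\beta$ of weight $0$, supported in $\frac23\mathbb B_\beta$ and equal to $\pi/2$ on $\frac13\mathbb B_\beta$. Put $\zeta_\beta=\sin\gamma_\beta\prod_{\beta'<\beta}\cos\gamma_{\beta'}$. These have weight $0$, and $\sum\zeta_\beta^2=1-\prod\cos^2\gamma_\beta$ equals $1$ on $A$.

The rescaled field $F(x_\beta+\rho_\beta\,\cdot)/\rho_\beta$ has unit length at $0$ and uniformly bounded derivatives. For small $c_0$, the flow-box theorem therefore gives coordinates $(y_0,y)\in\mathbb R\times\mathbb R^{D-1}$ on $\mathbb B_\beta$ with
$$F\cdot\nabla y_0=1,\qquad F\cdot\nabla y_i=0\quad(i\ge1).$$
They have weight $0$, and their inverse Jacobian has weight $1$.

Write $d=\sum_{i=0}^{D-1}b_i\nabla y_i$. The $b_i$ have weight $2$, and $b_0=d\cdot F\ge|F|^2$ by (6). So $(b_i/b_0)_{i\ge1}$ lies in a fixed closed ball of $\mathbb R^{D-1}$. Fix a simplex with vertices $p_1,\dots,p_D$ containing this ball in its interior. Barycentric coordinates give
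$$d=\sum_{i=1}^Dc_{\beta i}\nabla(y_0+p_i\cdot y),$$
where $c_{\beta i}\ge c|F|^2$ has weight $2$.

Let $q=2r$. To each index $j=(\beta,i)$ assign a frequency $\omega_j$ that is a power of $q+1$. Distinct indices whose balls intersect receive distinct powers. Greedy colouring does this with boundedly many powers. Consequently,
$$\nu\cdot\omega\text{ is a nonzero integer}\tag{7}$$
whenever $\nu$ is an integer vector with $0<|\nu|_1\le q$, supported on indices whose balls share a point. Indeed, the term with the largest power exceeds the sum of the others. On $\mathbb B_\beta$ define
$$\xi_j=\omega_j(y_0+p_i\cdot y),\qquad w_j=\nabla\xi_j,\qquad u_j=\frac{|w_j|^2w_j}{\omega_j},\qquad a_j=\frac{\sqrt{2c_{\beta i}}}{|w_j|}.$$
Then $F\cdot w_j=\omega_j$, and $a_j\ge c|F|^2$ has weight $2$. For each $\beta$, the $u_{(\beta,i)}$ form a basis whose dual basis has weight $3$, and
$$d=\tfrac12\sum_i a_{(\beta,i)}^2u_{(\beta,i)}.\tag{8}$$

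**Step 3: Match terms in powers of $\mu=\sqrt h$.**

Introduce one angle $\vartheta_j$ for each index. As in Lindstedt's method, we seek amplitudes $\alpha_j(x)=\sum_{m=0}^{q-2}\mu^m\alpha_{j,m}$ and a corrector $\chi(x,\vartheta)=\sum_{m=1}^q\mu^m\chi_m$ that make
$$\mathcal R=\mu^2d-\mu\sum_j\alpha_jw_j\cos(\vartheta_j+w_j\cdot\chi)-\omega\cdot\partial_\vartheta\chi$$
small. The coefficient of $\mu^m$ in $\mathcal R$ is $Q_m-\omega\cdot\partial_\vartheta\chi_m$, where $Q_m$ depends only on $\alpha_{\cdot,l}$ and $\chi_l$ with $l<m$. Each $\alpha_{(\beta,i),l}$ will be $\zeta_\beta$ times a function of weight $2$.

By induction, $Q_m$ is a trigonometric polynomial of degree at most $m$, with coefficients of weight $1$. Any coefficient of a mode involving $\vartheta_{(\beta,i)}$ is supported in $\operatorname{supp}\zeta_\beta$. By (7), we may define $\chi_m$ as the mean-zero solution of
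$$\omega\cdot\partial_\vartheta\chi_m=Q_m-\langle Q_m\rangle$$
obtained by dividing Fourier coefficients. Here $\langle\cdot\rangle$ is the mean over the angles. The function $\chi_m$ inherits the stated properties.

It remains to cancel the means. The amplitude $\alpha_{j,m-1}$ enters $Q_m$ only through $-\alpha_{j,m-1}w_j\cos\vartheta_j$. Thus
$$\chi_m=-\sum_j\frac{\alpha_{j,m-1}}{\omega_j}w_j\sin\vartheta_j+(\text{terms determined by }\alpha_{\cdot,l},\ l\le m-2).$$
In particular $\langle Q_1\rangle=0$ and $\langle Q_2\rangle=d-\frac12\sum_j\alpha_{j,0}^2u_j$. Take $\alpha_{j,0}=\zeta_\beta a_j$. By (8), $\langle Q_2\rangle=(1-\sum\zeta_\beta^2)d$.

For $m\ge3$, the amplitudes $\alpha_{\cdot,m-2}$ enter $Q_m$ only through
$$\sum_jw_j\sin\vartheta_j\,\big(\alpha_{j,m-2}\,w_j\cdot\chi_1+\alpha_{j,0}\,w_j\cdot\chi_{m-1}\big).$$
Therefore
$$\langle Q_m\rangle=X_m-\sum_j\alpha_{j,0}\,\alpha_{j,m-2}\,u_j,$$
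where $X_m$ has weight $1$ and is determined by $\alpha_{\cdot,l}$ with $l\le m-3$. On each ball, expand $X_m=\sum_ia_ja'_ju_j$ with $j=(\beta,i)$. The $a'_j$ have weight $2$. Taking $\alpha_{j,m-2}=\zeta_\beta a_j'$ gives $\langle Q_m\rangle=(1-\sum\zeta_\beta^2)X_m$.

All means up to order $q$ now vanish on $A$. On $N'\setminus A$ they are $\mathcal O(|F|)=\mathcal O(\delta)$. Taylor's theorem gives
$$\mathcal R=\mathcal O(\delta+\mu^{q+1})=\mathcal O(\delta)\quad\text{on }N',\text{ uniformly in }\vartheta.\tag{9}$$

**Step 4: Tune the wavelength and compare the flows.**

Set $\lambda=\tau/(2\pi\lceil\tau\mu/\delta\rceil)$. Since $\delta\le h^{3/2}$,
$$\tau/\lambda\in2\pi\mathbb Z,\qquad \frac{\delta}{4\pi}\le\lambda\mu\le\frac{\delta}{2\pi}.$$
Define the modified loss and a change of variables by
$$\tilde E=U+\lambda\mu\sum_j\alpha_j\sin(\xi_j/\lambda),\qquad\Psi(z)=z+\lambda\chi\big(z,\xi(z)/\lambda\big).$$
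The support properties make both smooth on $\mathbb R^D$. By the weights and bounded overlap, $\tilde E-U$ and its first two derivatives are $\mathcal O(\delta)$, $\mathcal O(\mu)$ and $\mathcal O(\mu/\lambda)=\mathcal O(h/\delta)$. This proves the three norm bounds. Likewise $|\Psi-\mathrm{id}|\le C\lambda\mu|F|$ and $D\Psi=I+\mathcal O(\mu)$, so $\Psi$ is a diffeomorphism.

Write $\vartheta=\xi(z)/\lambda$. Near $\operatorname{supp}\alpha_j$ we have $\xi_j(\Psi z)/\lambda=\vartheta_j+w_j\cdot\chi+\mathcal O(\lambda\mu^2)$. The fields $F$, $d$ and $\alpha_jw_j$ are uniformly Lipschitz. Hence, with right-hand sides evaluated at $z$,
$$-\nabla\tilde E(\Psi z)=F+\mu^2d-\mu\sum_j\alpha_jw_j\cos(\vartheta_j+w_j\cdot\chi)+\mathcal O(\delta),$$
$$D\Psi(z)F(z)=F+\omega\cdot\partial_\vartheta\chi+\mathcal O(\delta).$$
By (9), in the coordinate $z$ the gradient flow of $\tilde E$ is $\dot z=F(z)+\mathcal O(\delta)$ on $N'$. Gronwall's inequality, using only the Lipschitz constant of $F$, gives
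$$\varphi^{\tilde E}_\tau\circ\Psi=\Psi\circ\psi_\tau+\mathcal O(\tau\delta)\tag{10}$$
on a fixed neighbourhood of $K_T$.

If $z$ or $\psi_\tau z$ lies in $\operatorname{supp}\zeta_\beta$, the arc joining them has length $\mathcal O(\tau\rho_\beta)$ and stays in $\mathbb B_\beta$. Along this arc, $\xi_j/\lambda$ increases by $\omega_j\tau/\lambda\in2\pi\mathbb Z$. So the angles return to their initial values. Since $\partial_x\chi=\mathcal O(\mu)$,
$$\Psi(\psi_\tau z)-\psi_\tau z=\Psi(z)-z+\mathcal O(\tau\delta).$$
Since $D\psi_\tau=I+\mathcal O(\tau)$, also
$$\psi_\tau(\Psi z)-\psi_\tau z=\Psi(z)-z+\mathcal O(\tau\delta).$$
Thus $\Psi\circ\psi_\tau=\psi_\tau\circ\Psi+\mathcal O(\tau\delta)$. With (4) and (10), this yields $\varphi^{\tilde E}_\tau=\Phi+\mathcal O(\tau\delta)$ on a fixed neighbourhood of $K_T$.

Finally, $\Phi$ is $(1+C\tau)$-Lipschitz, and its iterates from $K$ stay within $\mathcal O(h)$ of $K_T$ up to time $T$. Induction gives $e_{k+1}\le(1+C\tau)e_k+C\tau\delta$, with the flow remaining in that neighbourhood. Hence $e_k\le Ckh\delta$. ∎

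### A.2. The infinite horizon

Let $\mathbb B$ be a closed ball about the minimum $z$ on which $\nabla^2E\succeq\gamma I$, with $\gamma>0$. For small $h$, we have $|D\Phi|\le1-\gamma\tau/2$ on $\mathbb B$ and $\Phi(z)=z+\mathcal O(h^2)$. So $\Phi$ maps each of $\mathbb B$ and $\frac12\mathbb B$ into itself.

Enlarge $T$ so that $T\ge2$ and $\varphi^E_{T-1}(K)\subset\frac14\mathbb B$, and apply A.1 to $K\cup\mathbb B$. Let $\Delta_j$ be the error after $j\lfloor T/\tau\rfloor$ passes from a point of $K$. Then $\Delta_1\le C\delta$. If the flow is in $\mathbb B$ at stage $j\ge1$, then
$$\Delta_{j+1}\le e^{-\gamma/2}\Delta_j+C\delta .$$
The SGD iterate is in $\frac12\mathbb B$ at these stages. By induction the flow is in $\mathbb B$ and $\Delta_j=\mathcal O(\delta)$. At intermediate passes the error is at most $\Delta_j+C\delta$. ∎

### A.3. A hypothesis on critical points is needed

In polar coordinates $(\rho,\vartheta)$ near the unit circle, take
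$$E_i=\tfrac12(\rho-1)^2+\cos(\vartheta+2\pi i/3),\qquad i=1,2,3.$$
Then $E$ and $R_0$ are radial. On the circle, the angular component of $B$ is $\frac16\sum_{i<j}\sin\frac{2\pi(i-j)}3=-\frac{\sqrt3}{12}$.

Let $K$ be a thin annulus about the circle. By (2), any map within $o(h^2)$ of $\Phi$ on $K$ sends $K$ into itself and moves every point by at least $ch^2$. If this map were $\varphi^{\tilde E}_\tau$, each pass would lower $\tilde E$ by $\int_0^\tau|\dot\theta|^2\,ds\ge c^2h^4/\tau$. This cannot continue forever on a compact set. So no loss has $e_1=o(h^2)$.

## Appendix B. Proof of Theorem 2

Suppose the claim fails. Then there is a sequence $h\to0$, with corresponding $\tilde E$, $M$ and $k$, along which $\delta:=e_k(\tilde E)/(k\tau)$ satisfies $(1+M)\delta=o(h)$.

**Step 1: Extend the error bound to a fixed time.**

Choose an open ball $\mathbb B$ and $s_0\in(0,T]$ such that $\varphi^E_s(\overline{\mathbb B})\subset\operatorname{int}K$ for $0\le s\le s_0$. For $j\tau\le s_0$, split the $j$ passes into at most $2T/(k\tau)$ groups of at most $k$ passes. The relevant powers of $\Phi$ are uniformly Lipschitz. Telescoping gives
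$$\chi_j:=\varphi^{\tilde E}_{j\tau}-\Phi^j=\mathcal O(\delta)\quad\text{on }\mathbb B.$$
Each group starts in $K$, by induction and because $\delta\to0$.

**Step 2: Pass to a weak limit.**

Let $v=-\nabla\tilde E$. Taylor's theorem and the bounds on $\tilde E$ give $|v|\le C(1+M)$ on $\mathbb B$. A flow preserves its own field, so $D\varphi^{\tilde E}_{s}\,v=v\circ\varphi^{\tilde E}_{s}$. Therefore
$$D\Phi^j\,v-v\circ\Phi^j=\big(v\circ\varphi^{\tilde E}_{j\tau}-v\circ\Phi^j\big)-D\chi_j\,v .$$
The bracket is $\mathcal O(M\delta)$. For $f\in C_c^\infty(\mathbb B)$, integration by parts gives
$$\int f\,D\chi_j\,v=-\int\chi_j\operatorname{div}(fv)=\mathcal O\big((1+M)\delta\big).$$
Hence $\int f\,(D\Phi^jv-v\circ\Phi^j)=o(h)$, uniformly for $j\tau\le s_0$.

The map $\Phi$ is affine and close to the identity. Its matrix logarithm in the affine group shows that it is exactly the time-$\tau$ flow of an affine field $F$. By (2), $F=-\nabla E+hG+\mathcal O(h^2)$ on $K$. Also $D\Phi^jF=F\circ\Phi^j$. So $V_h=(v-F)/h$ satisfies
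$$\int f\,(D\Phi^jV_h-V_h\circ\Phi^j)\to0 .\tag{11}$$
Along a subsequence, $(\tilde E-E)/h$ converges weak-$*$ in $L^\infty(K)$ to some $R$. Then $V_h\to V=-\nabla R-G$ as distributions on $\operatorname{int}K$.

Take $j=\lfloor s/\tau\rfloor$ in (11) and change variables in the second term. The resulting test functions converge in $C^1$, so
$$e^{-sH}V=V\circ\varphi^E_s\quad\text{on }\mathbb B,\qquad0\le s\le s_0 .$$
Differentiating at $s=0$ gives $HV=\mathcal LV$, where $\mathcal L=\nabla E\cdot\nabla$ acts on each component.

**Step 3: Separate symmetric and antisymmetric parts.**

Differentiating in space gives $\mathcal L(DV)=[H,DV]$. By (2), $DV=S-\Omega/(2n)$, where $S=\nabla^2(R_0-R)$ is symmetric and $\Omega$ is constant and antisymmetric. Thus
$$\mathcal LS=[H,S]-\tfrac1{2n}[H,\Omega].$$
The term $[H,S]$ is antisymmetric and the other two terms are symmetric. Hence $[H,S]=0$ and $[H,\Omega]=-2n\mathcal LS$. It follows that
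$$[H,[H,\Omega]]=-2n\,\mathcal L[H,S]=0 .$$
Since $H$ is symmetric, the operator $[H,\cdot]$ is diagonalisable. So $[H,\Omega]=0$, a contradiction.

For $n=2$ we have $\Omega=2[H,A_1]$. By the same diagonalisability, $[H,\Omega]=0$ holds exactly when $\Omega=0$. ∎

## Appendix C. Long sequences of batches

### C.1. Proof of Theorem 3

Write $\varphi_s=\varphi^E_s$. Constants depend only on $E,K,T,L$. We use the following consequence of the chain rule and the discrete Gronwall inequality. A composition of maps that are $\mathrm{id}+\mathcal O(s_i)$ in $C^5$, with $\sum s_i$ bounded, has bounded derivatives of orders $1$ to $5$.

**Step 1: Expand the discrete updates.**

Let $P_k$ be the composition of the first $k$ updates, and put $Z_k=P_k+hS_k\circ P_k$. Then
$$Z_k-Z_{k-1}=-h\nabla E\circ P_{k-1}+h\,(S_k\circ P_k-S_k\circ P_{k-1}).$$
We have $h\|S_k\|_6\le\varepsilon$, $h\le\varepsilon$ and $\|P_k-P_{k-1}\|_5\le Ch$. Hence $Z_k=\varphi_h\circ Z_{k-1}+\mathcal O(h\varepsilon)$ in $C^5$. Summing the differences $\varphi_{(n-k)h}\circ Z_k-\varphi_{(n-k+1)h}\circ Z_{k-1}$ gives $Z_n=\varphi_\tau+\mathcal O(\tau\varepsilon)$. Since also $h\|S_n\|_6\le\tau\varepsilon$,
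$$\Delta:=\Phi-\varphi_\tau\quad\text{satisfies}\quad\|\Delta\|_5\le C\tau\varepsilon .\tag{12}$$

**Step 2: Embed the updates in a flow exactly.**

We use Moser's path method [10]. Choose compact neighbourhoods $N\subset N_1\subset N_2$ of $K_T$ without critical points, each in the interior of the next. Since $E$ decreases along $\varphi_s$ at rate $|\nabla E|^2$, every trajectory spends total time at most
$$T_0=\operatorname{osc}_{N_2}E\big/\min\nolimits_{N_2}|\nabla E|^2$$
in $N_2$. Fix a smooth $\nu:\mathbb R^D\to[0,1]$ that vanishes near $N$ and equals $1$ outside $N_1$. Fix a smooth $\eta$ with $\eta(0)=1$ and $\eta=0$ on $[1,\infty)$.

Let $\Phi_t=\varphi_\tau+t\Delta$ for $t\in[0,1]$. By (12) and telescoping, $\Phi_t^j=\varphi_{j\tau}+\mathcal O(\varepsilon)$ in $C^5$ on any fixed range of $j\tau$. Define
$$V_t(x)=-\sum_{k\ge0}\eta\Big(\tau\sum_{j<k}\nu(\Phi_t^jx)\Big)\,\big[D\Phi_t^{k+1}(x)\big]^{-1}\Delta(\Phi_t^kx).$$

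We check that only $\mathcal O(1/\tau)$ terms are nonzero. Choose $s_0>0$ such that trajectories starting near $N_1$ stay in $N_2$ for time $s_0$. Put $T_1=T_0\max(1,T/s_0)$, and consider $j\tau\le T_1+1+T$. For small $\varepsilon$, if $\Phi_t^jx\in N_1$, then $\varphi_sx\in N_2$ for $j\tau\le s\le j\tau+\min(\tau,s_0)$. So at most $T_1/\tau$ such indices $j$ exist. The factor $\eta(\cdots)$ therefore vanishes once $k\tau\ge T_1+1$. By (12), $\|V_t\|_4\le C\varepsilon$.

Where $\nu(x)=0$, shifting the summation index gives
$$V_t(\Phi_tx)=D\Phi_t(x)V_t(x)+\Delta(x).\tag{13}$$
Solve $\partial_t\Psi_t=V_t\circ\Psi_t$ with $\Psi_0=\mathrm{id}$. Then $\|\Psi_t-\mathrm{id}\|_4\le C\varepsilon$. For $x\in N$, (13) shows that $\Phi_t(\Psi_tx)$ and $\Psi_t(\varphi_\tau x)$ solve the same initial value problem in $t$. So $\Phi\circ\Psi_1=\Psi_1\circ\varphi_\tau$ on $N$.

Let $F$ be the generator of the flow $\psi_s=\Psi_1\circ\varphi_s\circ\Psi_1^{-1}$. For small $\varepsilon$,
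$$\|F+\nabla E\|_3\le C\varepsilon,\qquad \psi_{k\tau}=\Phi^k\ \text{ on }K\quad(k\tau\le T).\tag{14}$$

**Step 3: Match the speed along the flow.**

We solve a transport equation on a region that traps no trajectory, in the spirit of [6]. Put $f=F\cdot(F+\nabla E)$ and
$$U(x)=E(x)+\int_0^\infty f(\psi_sx)\,\eta\Big(\int_0^s\nu(\psi_ux)\,du\Big)ds .$$
Since $\Psi_1^{-1}(N_1)\subset N_2$, the integrand vanishes for $s\ge T_0+1$. Hence $\|U-E\|_3\le C\varepsilon$. Near $N$, the derivative of the integral along $F$ is $-f$. Therefore
$$F\cdot(\nabla U+F)=0\quad\text{on }N.\tag{15}$$

**Step 4: Confine the transverse motion in grooves.**

On a small ball in $N$, of radius independent of $\varepsilon$, the flow-box theorem gives functions $y_1,\dots,y_{D-1}$, bounded in $C^3$, with $F\cdot\nabla y_i=0$. Choose their gradients orthonormal at the centre. After shrinking the ball, their Gram matrix is entrywise within $1/(4D)$ of the identity. By (15),
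$$-\nabla U=F+\sum_ib_i\nabla y_i,$$
with $b_i=\mathcal O(\varepsilon)$ in $C^2$. Put $u_i=y_i/\delta$ and $\sigma=\sum_i|\sin u_i|$. For a large constant $\kappa$, define
$$W=\delta\sum_i\Big(\frac{b_i}2\sin2u_i-\kappa\varepsilon\cos u_i\Big).$$
Its derivatives of order $l\le2$ are $\mathcal O(\varepsilon\delta^{1-l})$. Differentiating gives $-\nabla(U+W)=F+g$, where
$$g=-\kappa\varepsilon\sum_i\sin u_i\nabla y_i+\sum_i\sin u_i\,\big(2b_i\sin u_i\nabla y_i-\delta\cos u_i\nabla b_i\big).$$
The second sum is $\mathcal O(\varepsilon\sigma)$, with a constant independent of $\kappa$. Fix $\kappa$ large enough. Along the gradient flow of $U+W$ we then have
$$\dot y_i=-\kappa\varepsilon\sin u_i+r_i,\qquad\sum_i|r_i|\le\tfrac12\kappa\varepsilon\sigma .$$
Consider the Lipschitz function $\Lambda=\sum_i\operatorname{dist}(y_i,2\pi\delta\mathbb Z)$, with values in $[0,\pi D\delta]$. Where $\sin u_i\ne0$, its $i$-th term has derivative $\operatorname{sign}(\sin u_i)\,\dot y_i$. Elsewhere that derivative, when it exists, is at most $|\dot y_i|=|r_i|$. So $\dot\Lambda\le-\frac12\kappa\varepsilon\sigma$ almost everywhere. Since $|g|\le C\varepsilon\sigma$, every trajectory segment in the ball satisfies
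$$\int|\dot\theta-F(\theta)|\,ds\le C\delta .\tag{16}$$

**Step 5: Join the local losses.**

Cover a compact neighbourhood of $K_T$ by finitely many fixed open cubes $\mathcal Q_\beta$, each with closure inside a ball $\mathbb B_\beta$ from Step 4. Orient each cube so that $-\nabla E$ at its centre points along the main diagonal. Take the balls so small that, in the axes of $\mathcal Q_\beta$, each component of $-\nabla E$ is at least $c>0$ on $\mathbb B_\beta$.

Let $\zeta_\beta$ equal $1$ on $\mathcal Q_\beta$ and vanish outside the cube obtained by moving each face out by $\delta$. Choose it with derivatives of order $l$ bounded by $C\delta^{-l}$. With $W_\beta$ from Step 4, set
$$\tilde E=U+\sum_\beta\zeta_\beta\prod_{\beta'<\beta}(1-\zeta_{\beta'})\,W_\beta .$$
The product rule gives $\|\tilde E-E\|_1\le C\varepsilon$ and $\|\tilde E-E\|_2\le C\varepsilon/\delta$. So a gradient trajectory of $\tilde E$ from $K$ has velocity $-\nabla E+\mathcal O(\varepsilon)$ and stays in $\bigcup\mathcal Q_\beta$ until time $T$.

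Split $[0,T]$ into boundedly many short intervals, so that a trajectory meeting the enlargement of $\mathcal Q_\beta$ during one of them stays in $\mathbb B_\beta$ throughout it. On such an interval, each coordinate of that cube increases at speed at least $c/2$. The trajectory therefore crosses each of the $2D$ face layers of width $\delta$ at most once, in time $\mathcal O(\delta)$. These crossings contribute $\mathcal O(\varepsilon\delta)$ to $\int|\dot\theta-F(\theta)|\,ds$.

The remaining times form boundedly many intervals. On each of them, $\tilde E=U+W_\beta$ near the trajectory for a single $\beta$, so (16) applies. Hence
$$\int_0^T|\dot\theta-F(\theta)|\,ds\le C\delta .$$
Gronwall's inequality and (14) give $e_k(\tilde E)\le C\delta$. Replacing $\delta$ by $\delta/C$ completes the proof. ∎

### C.2. Proof of Proposition 4

Let $F=-\nabla E+hG$, with flow $\psi_s$, and let $x(s)=\varphi^{\tilde E}_s(\theta)$. At multiples of $\tau$, the hypothesis and (2) give $x(s)=\psi_s(\theta)+\mathcal O(h^2)$. This also holds between multiples, because the two velocity fields differ by $\mathcal O(h)$.

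Since $\dot x=-\nabla\tilde E(x)$,
$$\frac d{ds}(\tilde E-E)(x)=\nabla E\cdot(\dot x+\nabla E)-|\dot x+\nabla E|^2=h\,\nabla E\cdot G+\nabla E\cdot(\dot x-F)+\mathcal O(h^2).$$
The integral of $\nabla E\cdot(\dot x-F)$ over $[0,s]$ equals
$$E(x(s))-E(\theta)-\int_0^s(\nabla E\cdot F)(x(u))\,du .$$
This expression is Lipschitz in the path for the uniform norm, and it vanishes for the path $\psi_u(\theta)$. So it is $\mathcal O(h^2)$.

The function $R=(\tilde E-E)/h$ is uniformly Lipschitz, and $x(u)=\varphi^E_u\theta+\mathcal O(h)$. Therefore
$$R(\varphi^E_s\theta)-R(\theta)=\int_0^s(\nabla E\cdot G)(\varphi^E_u\theta)\,du+\mathcal O(h).$$
Substituting $G=B-\nabla R_0$ and using $\frac d{du}R_0(\varphi^E_u\theta)=-\nabla E\cdot\nabla R_0$ gives the claim. ∎
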